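\documentclass[preprint]{elsarticle}
\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}
\title{A Counting Proof of the Convergence of the One-Dimensional Mean Shift
Algorithm with a Convex Decreasing Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean shift algorithm searches for the modes of a kernel density estimate by
repeatedly taking weighted averages of the data. A theorem of Aliyari Ghassabeh
states that in one dimension these averages converge when the kernel profile is
differentiable, strictly convex, and strictly decreasing. We give a short,
self-contained proof of this theorem. It compares two finite sums and then
counts data points, and it uses only that the weight of a point is a positive,
non-increasing function of its distance from the current estimate. The proof
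also shows that, with $n$ data points on the line, the sequence changes
direction at most $n$ times.
\end{abstract}
\end{frontmatter}

\section{Introduction}
The mean shift algorithm goes back to Fukunaga and Hostetler \cite{Fukunaga}.
Through the work of Cheng \cite{Cheng} and of Comaniciu and Meer \cite{meer}, it
has become a standard tool for clustering and image segmentation. Each iteration
replaces the current point by an average of the data in which nearby
observations count most. Since clusters are defined by the limits of the
resulting sequences, one needs to know that these limits exist.

For a convex decreasing profile, the authors of \cite{meer} proved an ascent
inequality, which shows that the values of the estimated probability density
function (pdf) along the sequence increase to a limit. Li, Hu, and Wu
\cite{finite} pointed out that the accompanying argument for the convergence of
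the points themselves fails, and they proved convergence when there are finitely
many stationary points. In arbitrary dimension, convergence is also known for
the Epanechnikov kernel \cite{Huang} and, through the {\L}ojasiewicz inequality,
for analytic kernels and sufficiently smooth subanalytic kernels with convex
decreasing profiles \cite{YT1,YT2}. A general convex profile is not covered by
these results.

In one dimension, Aliyari Ghassabeh \cite[Theorem~1]{source} obtained
convergence for every convex, differentiable, strictly decreasing profile $k$
such that $-k'$ is strictly decreasing. His central observation is that a step
which passes over no data point cannot be followed by a step in the opposite
direction. To apply it, he uses the ascent inequality to show that the steps
tend to zero, together with the fact that the derivative of the estimated pdf
tends to zero along the sequence. This keeps the late iterates away from every
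non-stationary data point. The stationary data points are then treated by a case
analysis of the derivative of the iteration map.

A second route can be assembled from known results. By a theorem of Hillam
\cite{Hillam}, the iterates of a continuous self-map of a compact interval
converge if their successive differences tend to zero. This removes the case
analysis. It still needs the ascent inequality, an upper bound on the estimated
pdf, a uniform lower bound on the total weight, the continuity of the iteration
map, and Hillam's argument about limit points. It also gives no information on
monotonicity.

The proof in this paper needs none of these ingredients. We extend the
observation of \cite{source} to the following statement: when the sequence turns
back, it cannot retreat past all the data points that its last step passed over.
Each change of direction therefore uses up a data point, and the only fact
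required from analysis is that a bounded monotone sequence converges. Two
devices in the proof are familiar. The termwise comparison of signs is the one
behind Chebyshev's sum inequality, and nested intervals at successive changes of
direction were used by Borwein and Borwein \cite{Borwein} for averaged
iterations of Lipschitz functions.

Section~\ref{section2} fixes the notation, and Section~\ref{section3} contains
the theorem and its proof. Section~\ref{section4} shows by an example that a
change of direction can occur. Section~\ref{section5} concludes.

\section{Mean shift algorithm}\label{section2}
Let $x_1,\ldots,x_n\in\mathbb{R}$ be the data, with repetitions allowed. A
bandwidth $h>0$ and a differentiable profile $k:[0,\infty)\to[0,\infty)$ give
the estimated pdf
\[
\hat f(y)=\frac{c_k}{nh}\sum_{i=1}^n k\Big(\frac{(y-x_i)^2}{h^2}\Big),
\]
where $c_k>0$ is a normalizing constant. With $g=-k'$, put
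\begin{equation}\label{map}
w_i(y)=g\Big(\frac{(y-x_i)^2}{h^2}\Big),\qquad
T(y)=\frac{\sum_{i=1}^n x_i\,w_i(y)}{\sum_{i=1}^n w_i(y)}.
\end{equation}
The \emph{mode estimate sequence} with initial value $y_1$ is defined by
$y_{j+1}=T(y_j)$. In practice $y_1$ is a data point, but we do not assume this.

If $k$ is convex and strictly decreasing, then $g$ is non-increasing, and it is
positive because $g(u)\ge k(u)-k(u+1)>0$. For any positive $g$, the map $T$
takes its values in $[\min_i x_i,\max_i x_i]$, and for all real $y$ and $t$,
\begin{equation}\label{sign}
\sum_{i=1}^n (x_i-t)\,w_i(y)\quad\text{has the same sign as}\quad T(y)-t.
\end{equation}

\section{Convergence in one dimension}\label{section3}
We call an index $j\ge2$ a \emph{turn} if $(y_j-y_{j-1})(y_{j+1}-y_j)<0$.

\begin{thm}\label{main}
Let $x_1,\ldots,x_n\in\mathbb{R}$ and $h>0$. Let $g=-k'$ for a convex,
differentiable, strictly decreasing profile $k$ or, more generally, let $g$ be
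any positive non-increasing function on $[0,\infty)$. Then, for every
$y_1\in\mathbb{R}$, the mode estimate sequence has at most $n$ turns, is
eventually monotone, and converges.
\end{thm}

\begin{proof}
We first show how far a backward step can go.

\begin{lem}\label{retreat}
If $y<z\le T(y)$ and $T(z)<z$, then $y<x_i<T(z)$ for some $i$.
\end{lem}

\begin{proof}
Let $c=(y+z)/2$ and $t=\max\{c,T(z)\}$. Then $T(z)\le t<z\le T(y)$, so
\eqref{sign} gives
\[
\sum_{i=1}^n (x_i-t)\,w_i(z)\;\le\;0\;<\;\sum_{i=1}^n (x_i-t)\,w_i(y).
\]
Hence, for some $i$,
\[
(x_i-t)\big(w_i(z)-w_i(y)\big)<0.
\]
If $x_i\le c$, then $x_i$ is at least as close to $y$ as to $z$, and both factors
are nonpositive. If $x_i\ge t$, then $x_i$ is at least as close to $z$ as to
$y$, and both factors are nonnegative. Therefore $c<x_i<t$. This forces
$t=T(z)$, and the claim follows since $y<c$.
\end{proof}

A step of length zero makes the sequence constant from then on. Thus the
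sequence is strictly monotone between two consecutive turns, and it is
eventually monotone if there are finitely many turns. Since it is bounded, it
remains only to count the turns.

For a turn $p$, let $I_p$ be the open interval with endpoints $y_{p-1}$ and
$y_p$. Changing the signs of all the data and iterates if necessary, we may
assume that $y_{p-1}<y_p$. Lemma~\ref{retreat}, with $y=y_{p-1}$ and $z=y_p$,
shows that $I_p$ contains a data point. Suppose that there is a next turn $q$,
so that
\[
T(y_{p-1})=y_p>y_{p+1}>\cdots>y_q.
\]
Keep $y=y_{p-1}$ fixed, and apply the lemma to $z=y_p,y_{p+1},\ldots,y_{q-1}$ in
this order. Each application gives $y<T(z)$, which is the one hypothesis still
needed for the next. The last application gives a data point $x_i$ with
\[
y_{p-1}<x_i<y_q<y_{q-1}\le y_p.
\]
So $I_q\subset I_p$ and $x_i\in I_p\setminus I_q$. The number of data points in
$I_p$ thus lies in $\{1,\ldots,n\}$ and strictly decreases from each turn to the
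next. Hence there are at most $n$ turns.
\end{proof}

\noindent\textbf{Remarks}
\begin{enumerate}[(a)]
\item Theorem~\ref{main} contains Theorem~1 of \cite{source}, as well as the
eventual monotonicity asserted in its proof. The assumption made there that $g$
is strictly decreasing is not needed. Stationary data points require no separate
treatment, and $T$ need not be differentiable or even continuous.

\item When $g=-k'$ with $k$ as in the theorem, the limit $y^*$ is a stationary
point of $\hat f$. Indeed, the derivative of a differentiable convex function is
continuous, so $T$ is continuous and $T(y^*)=y^*$. By \eqref{sign},
\[
\hat f'(y^*)=\frac{2c_k}{nh^3}\sum_{i=1}^n (x_i-y^*)\,w_i(y^*)=0.
\]
The limit need not be a mode, since a sequence started at any stationary point
stays there.

\item The theorem remains true for a nonnegative non-increasing $g$, provided
that some $w_i(y_1)$ is positive. The proof evaluates $T$ only at iterates, so
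it suffices to check that the denominator in \eqref{map} stays positive along
the sequence. Suppose that it is positive at $y_j$ and, by symmetry, that
$y_{j+1}\ge y_j$. As $y_{j+1}$ is a weighted average, some $x_i\ge y_{j+1}$ has
$w_i(y_j)>0$, and then $w_i(y_{j+1})\ge w_i(y_j)>0$. This covers, for example,
the Epanechnikov and biweight kernels when $y_1$ is a data point.
\end{enumerate}

\section{Numerical example}\label{section4}
The word ``eventually'' cannot be removed from Theorem~\ref{main}, even under
the hypotheses of \cite{source} and with a data point as the initial value. Take
$h=1$ and the Cauchy profile $k(u)=(1+u)^{-1}$, so that $g(u)=(1+u)^{-2}$. Place
one observation at $0$, $500$ observations at $3$, and $170^2$ observations at
$13$. At $y_1=0$ the three groups have total weights $1$, $5$, and $1$, and hence
\[
y_2=\frac{1\cdot0+5\cdot3+1\cdot13}{7}=4.
\]
At this point,
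\[
\sum_{i=1}^n (x_i-4)\,w_i(4)
=-\frac{4}{17^2}-\frac{500}{2^2}+\frac{9\cdot170^2}{82^2}<-125+39<0.
\]
By \eqref{sign} we have $y_3<4$, so the sequence first rises and then falls.
Lemma~\ref{retreat} shows that $y_3>3$: the backward step stops short of the
observations that the first step passed over.

\section{Conclusion}\label{section5}
For $n$ observations on the line and a positive non-increasing weight function,
the mean shift sequence changes direction at most $n$ times. Convergence for
every convex, differentiable, strictly decreasing profile follows, with no
estimate of the pdf, its derivative, or the step lengths. The argument depends
on the order of the real line and does not address higher dimensions.

\end{document}
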